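# Estimating all monotone risks at once in Brown–Resnick mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto processes fitted to one dataset can have very different dependence structures when exceedances are defined by different risk functionals, and a mixture of event types is a natural explanation. We study mixtures of Brown–Resnick models with power semi-variograms on a cube of dimension $d\ge2$, allowing any mixing distribution on a compact box of parameters. We first determine how the choice of a monotone homogeneous risk functional can reweight the types. If $\kappa$ is the shape parameter, every possible weight function is Hölder of each order below $1+\kappa/d$, and every small perturbation of a reference weight that is Hölder of a higher order is produced by some risk functional. We then find the minimax error for estimating the tail probabilities of all these risks simultaneously, from $N$ independent standardized fields observed at $I$ grid points. Under a second-order condition of index $\rho$, uniform over the risks, this error is
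$$
N^{-b\rho/(b+\rho)}+I^{-\alpha_*/2},\qquad \alpha_*=1+\kappa_*/d,\qquad b=\min(1/2,\alpha_*/q),
$$
up to a factor $N^{o(1)}$, where $q$ parameters vary between events and $\kappa_*$ is the smallest shape allowed. No polynomial rate is possible with a fixed number of sites, or without a model.

## 1 Introduction

The $r$-Pareto processes of Dombry and Ribatet (2015) describe a random field given that a risk functional $r$ of it is large. Their attraction is that $r$ can be matched to the hazard of interest. De Fondeville and Davison (2018) made them usable on large grids by means of score matching, and fitted Brown–Resnick models to radar rainfall at 3600 sites. Their estimated range was 3.5 km for a functional close to the spatial maximum, but 26 km for one close to the spatial total. They attributed this to a mixture of types of event, and proposed mixture models as a next step.

This finding raises two questions. The first is how far the choice of risk can alter the dependence that is seen. The second is whether each new risk needs its own fit, or whether one analysis can serve them all, including those that depend on the field between the sites.

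Later work has mostly treated one functional at a time (de Fondeville and Davison, 2022; Dombry et al., 2024). Engelke et al. (2019) express the tail of an aggregated field through an extremal coefficient, which they compute for averages of Brown–Resnick fields. Shao et al. (2025) examine by simulation the effect of fitting with the wrong functional. Fixed-domain theory, for Brown–Resnick fields (Chenavier and Robert, 2025) or Gaussian ones (Castruccio, 2026), concerns a single parameter value. Optimal rates under second-order conditions are classical for a tail index (Hall and Welsh, 1984) and for a bivariate tail dependence function (Drees and Huang, 1998). Outside extremes, the closest problem is that of learning a population of parameters from finitely many observations on each individual (Tian et al., 2017; Vinayak et al., 2019). None of these results describes the class of all risks.

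Our purpose is to answer both questions for mixtures of Brown–Resnick models with power semi-variograms. The answer to the first is a regularity theorem: the selection effects of monotone risk functionals lie between two Hölder classes of orders arbitrarily close to $1+\kappa/d$. This replaces a class of functionals on an infinite-dimensional space by a class of functions of a few variables. It leads to an estimator valid for all these risks, and to lower bounds with the same exponents in both the sample size and the number of sites.

Section 2 introduces the model and states the regularity theorem. Section 3 gives the minimax rates and constructs the estimator. Section 4 relates the results to the rainfall analysis, and Section 5 discusses their limitations. The proofs are in the appendices.

## 2 Modelling exceedances from a mixture

### 2.1 Risk functionals

Let $S=[0,1]^d$, with $d\ge2$, and let $\mathcal F$ be the set of strictly positive continuous functions on $S$. We write $\mathcal R$ for the class of all maps $r:\mathcal F\to(0,\infty)$ such that
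$$
r(1)=1,\qquad r(ax)=a\,r(x)\quad(a>0),\qquad r(x)\le r(y)\quad\text{whenever }x\le y .
$$
The first condition is only a normalization. The class contains maxima, minima, quantiles and power means over subregions or sets of gauges, and it is closed under maxima, minima and convex combinations. Every $r\in\mathcal R$ satisfies
$$
\inf x\le r(x)\le\sup x,\qquad |\log r(x)-\log r(y)|\le\|\log x-\log y\|_\infty. \tag{1}
$$

### 2.2 Mixtures of log-Gaussian models

Consider the semi-variogram
$$
\gamma_\theta(h)=(\|\Omega h\|/\tau)^\kappa,\qquad 0<\kappa<2,\quad \tau>0,\quad\Omega=\exp(A),
$$
where $A$ is symmetric with zero trace. The parameter $\theta=(\kappa,\log\tau,A)$ has $p=1+d(d+1)/2$ coordinates. Let $Z_\theta$ be the continuous centred Gaussian field with this semi-variogram and $Z_\theta(0)=0$, and put $W_\theta=\exp(Z_\theta-\gamma_\theta)$. The Brown–Resnick exponent measure (Kabluchko et al., 2009) is $\nu_\theta(\cdot)=\int_0^\infty \mathbb P(uW_\theta\in\cdot)\,u^{-2}du$. Hence
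$$
\nu_\theta\{r>u\}=c_r(\theta)/u,\qquad c_r(\theta)=\mathbb E\,r(W_\theta).
$$
The coefficient $c_r(\theta)$ is the normalizing constant of the $r$-Pareto likelihood.

We let $q\ge1$ of the coordinates vary between events, and fix the others at known values. The varying coordinates range over a compact box $\Theta\subset\mathbb R^q$ with non-empty interior, and we identify $\theta$ with them. For a probability measure $H$ on $\Theta$, define
$$
\nu_H=\int\nu_\theta\,H(d\theta),\qquad \Lambda_H(r)=\nu_H\{r>1\}=\int c_r\,dH .
$$
The $r$-Pareto process of $\nu_H$ is the mixture of those of the $\nu_\theta$ with mixing distribution
$$
H_r(d\theta)=c_r(\theta)H(d\theta)/\Lambda_H(r). \tag{2}
$$
Thus $c_r$ is the weight with which the risk $r$ selects events of type $\theta$.

On compact parameter sets, $\exp\|\log W_\theta\|_\infty$ has uniformly bounded moments of every order. By (1), $c_r$ is therefore bounded away from zero and infinity, uniformly in $r$. In particular, no risk functional can exclude a type.

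### 2.3 The effect of the choice of risk

Let $\Theta'\subset\mathbb R^q$ be a compact box of valid parameters containing $\Theta$ in its interior. For an affine function $a:\Theta'\to(1,2)$ and a differentiable function $g$ on $\Theta'$, define the Hölder norm of variable order
$$
\|g\|_a=\sup|g|+\sup|\nabla g|+\sup_{\theta\ne\theta'}\frac{|g(\theta')-g(\theta)-\nabla g(\theta)^T(\theta'-\theta)|}{|\theta'-\theta|^{a(\theta)}} .
$$
The critical order is
$$
\alpha(\theta)=1+\kappa/d .
$$
Its minimum and maximum over $\Theta$ are denoted by $\alpha_*$ and $\alpha^*$. Throughout, $\varepsilon>0$ is small enough that $\alpha\pm2\varepsilon$ take values in $(1,2)$ on $\Theta'$.

**THEOREM 1.** *For every such $\varepsilon$, the following hold.*

*(i) Each $c_r$ is differentiable, and $\sup_{r\in\mathcal R}\|c_r\|_{\alpha-\varepsilon}<\infty$.*

*(ii) There exist a weighted geometric mean $G\in\mathcal R$ and $\delta>0$ such that, whenever $\|g\|_{\alpha+\varepsilon}\le\delta$, some $r\in\mathcal R$ satisfies $c_r=(1+g)c_G$ on $\Theta$.*

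Each part shows that the order $\alpha$ in the other cannot be improved. By (2) and part (ii), $H_r$ is the same for all risks if and only if $H$ is a point mass.

The exponent has a simple heuristic explanation. One event seen at mesh $\ell$ reveals its type to within about $w=\ell^{d/2}$. Its log-increments have size $\ell^{\kappa/2}$, so changing $\log x$ by $w\ell^{\kappa/2}=w^{1+\kappa/d}$ can move the estimated type by one standard error. By (1), this limits how strongly a risk functional can respond to differences of size $w$ between types.

A natural distance between two mixtures is their largest disagreement about any risk,
$$
D(H,H')=\sup_{r\in\mathcal R}|\Lambda_H(r)-\Lambda_{H'}(r)| .
$$

**COROLLARY.** *There are constants $c,C>0$, depending on $\varepsilon$ but not on the probability measures $H,H'$ on $\Theta$, such that*
$$
c\sup_{\|g\|_{\alpha+\varepsilon}\le1}\int g\,d(H-H')\;\le\; D(H,H')\;\le\; C\sup_{\|g\|_{\alpha-\varepsilon}\le1}\int g\,d(H-H'). \tag{3}
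$$
*The Wasserstein distance of order one between $H$ and $H'$ is at most $C\,D(H,H')^{1/(\alpha^*+\varepsilon)}$. Moreover, for $\theta$ in the interior of $\Theta$,*
$$
\sup_{r\in\mathcal R}|c_r(\theta+h)+c_r(\theta-h)-2c_r(\theta)|=|h|^{1+\kappa/d+o(1)},\qquad h\to0. \tag{4}
$$

Equation (4) measures how well risks can distinguish one type from an equal mixture of two nearby types. If only functionals of a fixed grid are allowed, its left-hand side is $O(|h|^2)$, by Lemma 1 in Appendix A.

## 3 Inference for all risks

### 3.1 Generalities

Let $X^1,\dots,X^N$ be independent copies of a random element $X$ of $\mathcal F$. They are observed on the grid $\{0,1/m,\dots,1\}^d$, where $m\ge2$, which has $I=(m+1)^d$ sites.

We do not assume that the limit model holds at any finite threshold. Instead, given $\rho,K>0$, let $\mathcal D(H)$ be the class of laws for which
$$
\big|u\,\mathbb P\{r(X)>u\}-\Lambda_H(r)\big|\le Ku^{-\rho},\qquad u\ge1,\quad r\in\mathcal R. \tag{5}
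$$
Taking $r(x)=x(s)$ shows that the margins are standardized, in the sense that $\mathbb P\{X(s)>u\}\sim1/u$.

For example, let $X=UW_\theta$, where $\theta\sim H$ and $U$ is an independent unit Pareto variable. The left-hand side of (5) is then $\mathbb E\{r(W_\theta)-u\}_+$, so (5) holds for any $\rho$ when $K$ is large enough. The max-stable process with exponent measure $\nu_H$ satisfies (5) with $\rho=1$; see Appendix F.

We seek one estimator $\widehat\Lambda$ that is accurate for every risk, and so study
$$
\mathcal E(N,I)=\inf_{\widehat\Lambda}\ \sup_H\ \sup_{\mathcal D(H)}\ \mathbb E\sup_{r\in\mathcal R}|\widehat\Lambda(r)-\Lambda_H(r)| ,
$$
with outer expectations where necessary. Since $\Lambda_H(r)$ is bounded above and below, this loss is equivalent to the largest relative error in a limiting exceedance probability. Joint exceedances of several risks are covered, through minima. For most $r\in\mathcal R$, the value $r(X^n)$ is not even observed.

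The class $\mathcal R$ is too rich for this task to be feasible without a model, even close to a known Brown–Resnick process.

**PROPOSITION.** *Fix $\theta$. Let $X=UW$, where $U$ is unit Pareto and independent of $W$, and the law of $W$ has an unknown density, bounded by 2, with respect to that of $W_\theta$. For every $\varepsilon>0$ there is $c>0$ such that any estimator based on $N$ complete paths satisfies $\mathbb E\sup_{r\in\mathcal R}|\widehat\Lambda(r)-\mathbb E\,r(W)|\ge cN^{-\varepsilon}$ for some such law.*

### 3.2 Optimal rates

**THEOREM 2.** *Let $\rho>0$, and let $K$ exceed a constant depending only on $d$, $\Theta$ and $\rho$. Put*
$$
b=\min\Big(\frac12,\frac{\alpha_*}{q}\Big),\qquad \psi(N,I)=N^{-b\rho/(b+\rho)}+I^{-\alpha_*/2}.
$$
*For every $\varepsilon>0$ there are $c,C>0$ such that, for all $N\ge2$ and $m\ge2$,*
$$
cN^{-\varepsilon}\psi(N,I)\le\mathcal E(N,I)\le CN^{\varepsilon}\psi(N,I).
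$$

Three consequences follow, each up to factors $N^{o(1)}$.

First, suppose that $q\le2\alpha_*$ and the grid is fine enough. The error is then $N^{-\rho/(2\rho+1)}$, the classical rate for a single tail index. This always applies when only $\kappa$ and $\tau$ vary, so neither an arbitrary mixing distribution nor uniformity over all risks changes the exponent.

Second, when $q>2\alpha_*$ the rate is slower, and it depends on the roughness of the fields.

Third, many sites are necessary. If $I=N^{o(1)}$, no estimator has a polynomial rate. The estimator below uses of the order of $k=N^{\rho/(b+\rho)}$ exceedances, and $I\approx k^{2b/\alpha_*}$ sites are both necessary and sufficient to reach the error $k^{-b}$.

### 3.3 Surrogate risk functionals

The estimator replaces each $r$ by a functional of the grid values that carries almost the same information about $H$. The same construction proves Theorem 1(ii).

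We first estimate the type of a single event by discrete variations (Istas and Lang, 1997; Coeurjolly, 2001). Let $j_1$ be a large constant. At each level $j\ge j_1$, choose a mesh $\ell=\ell_j\in[2^{-j},2^{1-j})$, let $\mu_j$ be the uniform distribution on $S\cap\ell\mathbb Z^d$, and put $\sigma_j=2^{-jd/2}$. Let $\mathcal L$ consist of the $p$ lags $e_i$, $e_i+e_{i'}$ $(i<i')$ and $2e_1$, where the $e_i$ are the coordinate vectors. For $y\in C(S)$ and $e\in\mathcal L$, let
$$
\Delta_ey(s)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}y(s+i\ell e),
$$
and let $T_e(y)$ be the average of $|\Delta_ey(s)|$ over $s\in[0,1/2]^d\cap\ell\mathbb Z^d$.

For a full parameter vector $\vartheta$, with all $p$ coordinates free,
$$
t_e(\vartheta)=\mathbb E\,T_e(Z_\vartheta)=v(\kappa)\,\gamma_\vartheta(\ell e)^{1/2},
$$
where $v$ is smooth and positive on $(0,2)$. The map $t=(t_e)_{e\in\mathcal L}$ is a diffeomorphism onto an open subset of $(0,\infty)^p$. Indeed,
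$$
\kappa=2\log_2(t_{2e_1}/t_{e_1}),\qquad \|\Omega e\|^2/\tau^2=\ell^{-2}\{t_e/v(\kappa)\}^{4/\kappa}, \tag{6}
$$
and these quantities determine $\Omega^2/\tau^2$ by polarization.

Let $\widehat\theta_j(y)$ denote the $q$ varying coordinates of $t^{-1}\{T(y)\}$, and let $\widehat\eta_j(y)$ be the deviation of its other coordinates from their known values. Fix two smooth cut-off functions with values in $[0,1]$. The first, $\chi$, equals one on $\Theta$ and is supported in the interior of $\Theta'$. The second, $\widetilde\chi$, is compactly supported and equals one near the origin. For $f$ vanishing outside the support of $\chi$, set
$$
F_j[f](y)=f\{\widehat\theta_j(y)\}\,\widetilde\chi\{j\,\widehat\eta_j(y)\}.
$$
We put $F_j[f](y)=0$ if $T(y)$ is outside the range of $t$, and omit the second factor if $q=p$.

Now fix a finest level $J\le\infty$, and let $\mu$ be the probability measure proportional to $\sum_{j_1\le j\le J}j^{-2}\mu_j$. Define
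$$
G(x)=\exp\int\log x\,d\mu,\qquad \zeta_\theta(s)=-\int\gamma_\theta(s-s')\,\mu(ds'),\qquad P_jf(\theta)=\mathbb E\,F_j[f](Z_\theta+\zeta_\theta). \tag{7}
$$

A plug-in estimate of $g(\theta)$ at a coarse level is biased. At a fine level it is too sensitive to $y$ to be part of a monotone functional. We therefore use each level only to correct the bias left by the coarser ones. Let $j_{n+1}=\min\{J,\lceil(1+\varepsilon/4)j_n\rceil\}$, stopping when $J$ is reached, and put
$$
f_0=\chi g,\qquad f_n=\chi\,(f_{n-1}-P_{j_n}f_{n-1}),\qquad F_g=\sum_{n\ge1}F_{j_n}[f_{n-1}]. \tag{8}
$$
This is a form of iterated bootstrap bias correction (Hall and Martin, 1988; Koltchinskii, 2022), in which the resolution increases at each step.

For estimation, take the largest $J$ with $2^J\le m$ and $2^{Jd}\le N$, and let $\ell_j=\lceil m2^{-j}\rceil/m$. With $\delta$ a small multiple of $N^{-\varepsilon}$, the surrogate of $r$ is
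$$
r^\sharp(x)=G(x)\{1+\delta F_{c_r/c_G}(\log x)\},
$$
which depends only on grid values. The upper bound in Theorem 2 is attained by
$$
\widehat\Lambda(r)=\frac{u}{\delta N}\sum_{n=1}^N\left\{\log_+\frac{r^\sharp(X^n)}{u}-\log_+\frac{G(X^n)}{u}\right\},\qquad u=2N^{b/(b+\rho)}. \tag{9}
$$
Only events with $G(X^n)>u/2$ contribute, so one set of exceedances serves for every risk.

## 4 Relevance to extreme rainfall

After normalization, the two functionals of de Fondeville and Davison (2018) are power means, so they belong to $\mathcal R$. Their semi-variogram is that of Section 2.2 with $d=2$, and their shape estimates were 0.81 and 0.96. Within our model, their two sets of exceedances are approximate samples from two reweightings (2) of one distribution $H$.

For illustration, take $\kappa_*=0.8$, so that $\alpha_*=1.4$. If storms differ in shape and range only, Theorem 2 gives an error of about $k^{-1/2}$ for all risks from $k$ exceedances, and about $k^{0.71}$ sites are needed. If anisotropy also varies between storms, then $q=4$, the best possible error is about $k^{-0.35}$, and about $k^{1/2}$ sites are needed. These are statements about exponents, and they do not give numerical error bounds for that dataset.

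## 5 Discussion

For mixtures of Brown–Resnick models with power semi-variograms, the exponent $1+\kappa/d$ governs both the influence of the risk functional and the difficulty of estimating all risks together. Separate fits are unnecessary in principle. On the other hand, both a model and a growing number of sites are needed for polynomial accuracy.

Several limitations remain. The exponents are sharp, but the behaviour at the critical Hölder order, and hence the factor $N^{o(1)}$, is not determined. The estimator uses $\rho$ and requires Gaussian expectations, and we make no claim about its computational cost. Replicates are independent, and marginal estimation is not studied. Finally, (5) standardizes the margins only asymptotically, and our lower bounds do not impose exactly Pareto margins.

## Appendix A. Gaussian likelihoods on a lattice

Below, $\lesssim$ and $\asymp$ hide constants that may depend on $d,\Theta,\Theta',\rho,K,\varepsilon$ and on orders of differentiation. They never depend on $r,H,N,m,\mu$ or the level.

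**LEMMA 1.** *Let $\ell\le1/2$ and $L=\log(1/\ell)$. Let $\zeta_\theta$ be as in (7), for any probability measure $\mu$ on $S$. Let $M_\theta$, $\Sigma_\theta$ and $\pi_\theta$ be the mean, covariance and density of $Z_\theta(s)+\zeta_\theta(s)-\zeta_\theta(0)$, for $s\in(S\cap\ell\mathbb Z^d)\setminus\{0\}$. For any derivative $\partial^\beta$ with respect to $\theta$, uniformly on compact parameter sets,*
$$
\|\Sigma_\theta^{-1/2}(\partial^\beta\Sigma_\theta)\Sigma_\theta^{-1/2}\|_{\rm op}\lesssim L^{|\beta|},\qquad|\Sigma_\theta^{-1/2}\partial^\beta M_\theta|\lesssim1,\qquad\Big\|\frac{\partial^\beta\pi_\theta}{\pi_\theta}\Big\|_{L^2(\pi_\theta)}\lesssim(L\ell^{-d/2})^{|\beta|}.
$$

*Proof.* A linear function of the vector is a contrast $\sum_s\lambda_s(Z_\theta+\zeta_\theta)(s)$ with $\sum\lambda_s=0$. Write $\widehat\lambda(\omega)=\sum\lambda_s\exp(i\omega^Ts)$. By the spectral representation of the power semi-variogram, the variance of the contrast is
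$$
V(\lambda)=-\sum_{s,s'}\lambda_s\lambda_{s'}\gamma_\theta(s-s')\asymp\int|\widehat\lambda(\omega)|^2|\omega|^{-d-\kappa}d\omega .
$$

Let $\phi$ be $\partial^\beta\gamma_\theta$ multiplied by a smooth compactly supported function equal to one on $[-1,1]^d$. Its spatial derivatives of order $i$ are $O\{|h|^{\kappa-i}(1+|\log|h||)^{|\beta|}\}$. Decompose it smoothly over the annuli $|h|\asymp2^{-n}$. After integration by parts, the $n$th piece has Fourier transform of order at most $2^{-n(d+\kappa)}(1+|n|)^{|\beta|}\min\{1,(2^n/|\omega|)^{d+3}\}$. Summation gives
$$
|\widehat\phi(\omega)|\lesssim(1+|\omega|)^{-d-\kappa}\log^{|\beta|}(2+|\omega|).
$$

For $\omega\in[-\pi/\ell,\pi/\ell]^d$, it follows that
$$
\sum_{n\in\mathbb Z^d}|\widehat\phi(\omega+2\pi n/\ell)|\lesssim L^{|\beta|}|\omega|^{-d-\kappa}.
$$
As $\widehat\lambda$ has period $2\pi/\ell$, we obtain $|\partial^\beta V(\lambda)|\lesssim\int|\widehat\lambda|^2|\widehat\phi|\lesssim L^{|\beta|}V(\lambda)$. This is the first bound.

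The second follows from
$$
\Big|\sum_s\lambda_s\partial^\beta\zeta_\theta(s)\Big|\lesssim\int|\widehat\lambda||\widehat\phi|\lesssim V(\lambda)^{1/2}\Big(\int|\widehat\phi|^2|\omega|^{d+\kappa}d\omega\Big)^{1/2}\lesssim V(\lambda)^{1/2}.
$$

For the third, each $\partial^\beta\log\pi_\theta$ is a polynomial of degree at most two in a standard Gaussian vector of dimension $O(\ell^{-d})$. If $|\beta|=1$, it has mean zero and, by the first two bounds, variance $O(L^2\ell^{-d})$. If $|\beta|\ge2$, its $L^2$ norm is $O(L^{|\beta|}\ell^{-d})$. All moments of Gaussian polynomials of fixed degree are comparable, so each of its moment norms is $O\{(L\ell^{-d/2})^{|\beta|}\}$. Finally, $\partial^\beta\pi_\theta/\pi_\theta$ is a sum of products of such terms whose orders add to $|\beta|$, and Hölder's inequality applies. $\square$

## Appendix B. Proof of Theorem 1(i)

Fix $r\in\mathcal R$, $\theta\in\Theta'$ and a small $w>0$, and put $L=\log(1/w)$. We show that there is a vector $\lambda_w$ such that
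$$
|c_r(\theta+h)-c_r(\theta)-\lambda_w^Th|\lesssim L^3w^{\alpha(\theta)},\qquad|h|\le w. \tag{10}
$$
This suffices. It gives $|\lambda_w-\lambda_{w/2}|\lesssim w^{\alpha(\theta)-1-\varepsilon}$, so $\lambda_w$ converges along dyadic scales, with an error of the same order. The limit is the gradient, and the Taylor remainder is $O(|h|^{\alpha(\theta)-\varepsilon})$. The gradient is bounded because $c_r$ is.

*Reduction to a lattice.* Let $\kappa_0>0$ be a lower bound for $\kappa$ near $\Theta'$. By Kolmogorov's criterion, the Hölder seminorm of order $\kappa_0/4$ of $\log W_{\theta+h}$ has uniformly bounded moments. Choose a dyadic mesh $2^{-n}\asymp w^{8/\kappa_0}$. By (1), replacing $\log W_{\theta+h}$ by its multilinear interpolant on this lattice changes $c_r(\theta+h)$ by $O(w^2)$.

We may thus replace $c_r(\theta+h)$ by $\mathbb E\,F(Y_h)$, where $Y_h\sim\mathcal N(M_{\theta+h},\Sigma_{\theta+h})$ is the vector of Lemma 1 with $\mu$ the point mass at the origin. The function $F$ is locally Lipschitz, and (1) gives
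$$
\|\nabla F(y)\|_1\le\exp\|y\|_\infty\quad\text{almost everywhere.} \tag{11}
$$

The dimension is polynomial in $1/w$, so the Gaussian maximal inequality yields the following fact. If the coordinates of a Gaussian vector of this dimension have $L^2$ norms at most $x$, then its supremum norm is $O(xL^{1/2})$ in every moment norm, and has bounded exponential moments when $xL\le1$.

*Linearization.* Order the sites from coarse to fine dyadic lattices, and let $\Sigma_\theta=BB^T$ be the Cholesky factorization. For $0\le j\le n$, let $\Pi_j$ project onto the coordinates of the sites in $2^{-j}\mathbb Z^d$. Put $\Pi_{-1}=0$ and $\Xi_j=\Pi_j-\Pi_{j-1}$.

The squared length of row $s$ of $B({\rm Id}-\Pi_{j-1})$ is the conditional variance of $Z_\theta(s)$ given the lattice at level $j-1$. This is at most the variance of the increment from the nearest point of that lattice, or from the origin if $j=0$. Hence
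$$
{\rm rank}\,\Pi_j\lesssim2^{jd},\qquad\text{every row of }B\Xi_j\text{ has length}\lesssim2^{-j\kappa/2}. \tag{12}
$$
The rows of $B$ itself have bounded length.

As $wL$ is small, Lemma 1 and Gronwall's inequality show that the matrices $\Sigma_{\theta+h}$ are comparable for $|h|\le w$. Taylor's formula then gives
$$
(B^{-1}\Sigma_{\theta+h}B^{-T})^{1/2}={\rm Id}+V_h+O(w^2L^2),\qquad B^{-1}(M_{\theta+h}-M_\theta)=v_h+O(w^2),
$$
in operator and Euclidean norm respectively. Here $V_h$ and $v_h$ are linear in $h$, with $\|V_h\|_{\rm op}\lesssim wL$ and $|v_h|\lesssim w$.

Let $\xi$ be standard Gaussian, and put $V(\xi)=V_h\xi+v_h$ and $\Phi(\xi)=F(M_\theta+B\xi)$. The norm $\|M_\theta+B\xi\|_\infty$ has bounded exponential moments. By (11) and the maximal inequality,
$$
\mathbb E\,F(Y_h)=\mathbb E\,\Phi\{\xi+V(\xi)\}+O(w^2L^3).
$$

*Changing one scale at a time.* For $0\le x\le1$, let $\xi_{j,x}=\xi+(\Pi_{j-1}+x\Xi_j)V(\xi)$. These vectors have densities, so
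$$
\mathbb E\,\Phi\{\xi+V(\xi)\}-\mathbb E\,\Phi(\xi)=\sum_{j=0}^n\int_0^1\mathbb E\{\nabla\Phi(\xi_{j,x})^T\Xi_jV(\xi)\}\,dx. \tag{13}
$$
Define
$$
\Psi_j(z)=\nabla\Phi(z)^T\Xi_jV(z)=\nabla F(M_\theta+Bz)^TB\Xi_jV(z).
$$
By (11), (12) and the maximal inequality, both $\Psi_j(\xi)$ and $\Psi_j(\xi_{j,x})$ have $L^2$ norm $O(wL^{3/2}2^{-j\kappa/2})$. Since $V(\xi_{j,x})-V(\xi)=V_h(\Pi_{j-1}+x\Xi_j)V(\xi)$, the same estimates show that the integrand in (13) equals $\mathbb E\,\Psi_j(\xi_{j,x})+O(w^2L^32^{-j\kappa/2})$.

Write $\xi_{j,x}=({\rm Id}+E)\xi+z_0$. Then $\|E\|_{\rm op}\le1/2$ and $|z_0|\lesssim w$, while (12) bounds the Frobenius norm by $\|E\|_F\lesssim2^{jd/2}wL$. The Kullback–Leibler divergence of the law of $\xi_{j,x}$ from that of $\xi$ is
$$
\tfrac12\|E\|_F^2+\tfrac12|z_0|^2+{\rm tr}\,E-\log\det({\rm Id}+E)\lesssim2^{jd}w^2L^2 .
$$
Their Hellinger distance is therefore $O\{L\min(1,2^{jd/2}w)\}$. By the Cauchy–Schwarz inequality, $|\mathbb E\,\Psi_j(\xi_{j,x})-\mathbb E\,\Psi_j(\xi)|$ is at most this distance times the sum of the two $L^2$ norms.

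Thus (13) differs from $\sum_j\mathbb E\,\Psi_j(\xi)$, which is linear in $h$, by at most a constant times
$$
L^3w\sum_{j\ge0}2^{-j\kappa/2}\min(1,2^{jd/2}w)\lesssim L^3w^{1+\kappa/d}.
$$
The last step uses $0<\kappa<d$. This proves (10). $\square$

## Appendix C. Proofs of Theorem 1(ii) and the Corollary

In this appendix $a$ denotes either $\alpha+\varepsilon$ or $\alpha-\varepsilon$. We use repeatedly that $x^{a(\theta)}\asymp x^{a(\theta')}$ when $|\theta-\theta'|\lesssim x\lesssim1$.

**LEMMA 2.** *Let $f$ vanish outside the support of $\chi$, with $\|f\|_a<\infty$, and put $\widetilde f=\chi(f-P_jf)$. For a constant $C$ and all $j\ge j_1$,*
$$
|\widetilde f(\theta)|+\sigma_j|\nabla\widetilde f(\theta)|\lesssim j^C\sigma_j^{a(\theta)}\|f\|_a,\qquad\|\widetilde f\|_a\lesssim j^C\|f\|_a, \tag{14}
$$
$$
|F_j[f](y)-F_j[f](y')|\lesssim j^2\sup_\theta\big\{(|f(\theta)|+|\nabla f(\theta)|)\,\sigma_j^{1-\alpha(\theta)}\big\}\int|y-y'|\,d\mu_j. \tag{15}
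$$

*Proof.* Write $\ell=\ell_j$ and $\sigma=\sigma_j$, and assume that $\|f\|_a=1$. The exponent $C$ may increase from line to line.

*The inverse map.* On compact parameter sets, $t_e(\vartheta)\asymp\ell^{\kappa/2}$ and $|\partial^\beta t(\vartheta)|\lesssim j^{|\beta|}\ell^{\kappa/2}$. Substitute $t(\vartheta)+\ell^{\kappa/2}z$ into (6) and take logarithms. The new shape $\kappa'$ is a smooth function of $z$ that does not involve $\ell$. In the remaining quantities, $\ell$ appears only through the term $2(\kappa/\kappa'-1)\log\ell$. Hence
$$
z\mapsto t^{-1}\{t(\vartheta)+\ell^{\kappa/2}z\}
$$
is defined for $|z|\le c/j$, with first derivatives $O(j)$ and second derivatives $O(j^2)$.

As a function of $T\in\mathbb R^p$, $F_j[f]$ is continuously differentiable, with compact support inside the range of $t$. On that support the fixed coordinates are within $O(1/j)$ of their known values, so $\ell^{-\kappa/2}\asymp\sigma^{1-\alpha(\widehat\theta_j)}$. Also $|T(y)-T(y')|\lesssim\int|y-y'|\,d\mu_j$. The chain rule now gives (15).

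*Moments of $T$.* Taking $2d+2$ differences of $\gamma_\theta$ gives
$$
|{\rm cov}\{\Delta_eZ_\theta(s),\Delta_eZ_\theta(s')\}|\lesssim\ell^\kappa(1+|s-s'|/\ell)^{\kappa-2d-2}.
$$
The covariance matrix of these differences thus has operator norm $O(\ell^\kappa)$. Their number is of order $\sigma^{-2}$. Consequently $T_e(Z_\theta+\zeta_\theta)$ is a Lipschitz function of a standard Gaussian vector, with constant $O(\ell^{\kappa/2}\sigma)$. By Gaussian concentration, its centred $L^4$ norm has the same order.

The operator norm bound and the second bound of Lemma 1 also give $\sum_s\{\partial^\beta\Delta_e\zeta_\theta(s)\}^2\lesssim\ell^\kappa$. Let $x_s$ be the mean of $\Delta_e(Z_\theta+\zeta_\theta)(s)$ divided by its standard deviation. Then $\sum_s(\partial^\beta x_s)^2\lesssim j^{2|\beta|}$.

The ratio $\mathbb E\,T_e(Z_\theta+\zeta_\theta)/t_e(\theta)$ is the average of $\phi(x_s)/\phi(0)$, where $\phi(x)$ is the mean absolute value of a $\mathcal N(x,1)$ variable. We have $\phi(x)-\phi(0)=O(x^2)$, $\phi'(x)=O(|x|)$ and $\phi''(x)=O(1)$. Therefore
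$$
\big|\partial^\beta\{\mathbb E\,T(Z_\theta+\zeta_\theta)-t(\theta)\}\big|\lesssim j^C\ell^{\kappa/2}\sigma^2,\qquad|\beta|\le2. \tag{16}
$$

*Expansion.* Fix $\theta_0\in\Theta'$, with shape $\kappa_0$, and put $z=\ell^{-\kappa_0/2}\{T-t(\theta_0)\}$. Then
$$
F_j[f]=f(\theta_0)+\lambda^Tz+R(z),\qquad|\lambda|\lesssim j,\qquad|R(z)|\lesssim j^C|z|^{a(\theta_0)}.
$$
For $|z|\le c/j^2$, the factor $\widetilde\chi$ equals one, and this follows from the bounds on the inverse map. For larger $|z|$ it follows from $|R(z)|\le2+|\lambda||z|$. By the chain rule, the gradient of $\ell^{-\kappa_0/2}\lambda^Tt(\theta)$ at $\theta_0$ is $\nabla f(\theta_0)$.

Under $\theta_0$, the $L^4$ norm of $z$ is $O(j^C\sigma)$. As $z$ is a function of lattice increments, the third bound of Lemma 1 gives
$$
\big|\partial^\beta\mathbb E_\theta R(z)\big|_{\theta=\theta_0}\lesssim j^C\sigma^{a(\theta_0)-|\beta|},\qquad|\beta|\le2.
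$$
Combining this with (16), we find that throughout $\Theta'$,
$$
|f-P_jf|\lesssim j^C\sigma^{a},\qquad|\nabla(f-P_jf)|\lesssim j^C\sigma^{a-1},\qquad|\nabla^2P_jf|\lesssim j^C\sigma^{a-2}.
$$

Consider the Taylor remainder of $f-P_jf$ over a step $h$ from $\theta$. If $|h|\le\sigma$, the third estimate and $\|f\|_a=1$ bound it by $O(j^C|h|^{a(\theta)})$. If $|h|>\sigma$, the first two estimates give the same bound. Multiplication by $\chi$ preserves these estimates, which proves (14). $\square$

**LEMMA 3.** *Let $\|g\|_a\le1$, and let $J$ be finite if $a=\alpha-\varepsilon$. The functional $F_g$ in (8) is unchanged by adding a constant to its argument. It satisfies $F_g(0)=0$ and $|F_g|\lesssim1$, and $\|f_n\|_a\lesssim\sigma_{j_n}^{-\varepsilon}$. Its Lipschitz constant in $L^1(\mu)$ is $O(1)$ if $a=\alpha+\varepsilon$, and $O(\sigma_J^{-2\varepsilon})$ if $a=\alpha-\varepsilon$. With $\sigma_\infty=0$,*
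$$
|\mathbb E\,F_g(Z_\theta+\zeta_\theta)-g(\theta)|\lesssim\sigma_J^{a(\theta)-\varepsilon},\qquad\theta\in\Theta. \tag{17}
$$

*Proof.* The statistic $T$ ignores constants, and $T(0)=0$ lies outside the range of $t$. This gives the first two claims.

Put $\eta=\varepsilon/4$. The levels grow geometrically, except perhaps at the last step, so $n\lesssim\log j_n$. The product of the first $n$ factors arising from (14) is thus at most $\exp(C\log^2j_n)\lesssim\sigma_{j_n}^{-\eta}$. It follows that
$$
\|f_n\|_a\lesssim\sigma_{j_n}^{-\eta},\qquad|f_n|\lesssim\sigma_{j_n}^{a-\eta},\qquad|\nabla f_n|\lesssim\sigma_{j_n}^{a-1-\eta}.
$$
In particular, the series for $F_g$ converges uniformly and is bounded. On $\Theta$ we have $P_{j_n}f_{n-1}=f_{n-1}-f_n$, so the expectations of its terms telescope, giving (17).

Since $j_n\le(1+\eta)j_{n-1}+1$ and $0<a-1-\eta<1$, we have $\sigma_{j_{n-1}}^{a-1-\eta}\lesssim\sigma_{j_n}^{a-1-2\eta}$. Also $\mu_j\lesssim j^2\mu$. By (15), the $n$th term of $F_g$ has Lipschitz constant $O(\sigma_{j_n}^{a-\alpha-3\eta})$ in $L^1(\mu)$. The exponent is $\varepsilon/4$ in the first case and $-7\varepsilon/4$ in the second. Summation completes the proof. $\square$

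**LEMMA 4.** *Let $\mu$ be a probability measure on $S$, and let $G$ and $\zeta_\theta$ be as in (7). Suppose that $F:C(S)\to[-1/2,1/2]$ ignores additive constants, vanishes at zero, and has Lipschitz constant at most $1/2$ in $L^1(\mu)$. Then $r(x)=G(x)\{1+F(\log x)\}$ belongs to $\mathcal R$, and*
$$
c_r(\theta)=c_G(\theta)\{1+\mathbb E\,F(Z_\theta+\zeta_\theta)\},\qquad c_G(\theta)=\exp\Big\{-\frac12\iint\gamma_\theta(s-s')\,\mu(ds)\mu(ds')\Big\}.
$$

*Proof.* Homogeneity and $r(1)=1$ are immediate. The functional $\log(1+F)$ has Lipschitz constant at most one. So, for $x\le x'$,
$$
\log r(x')-\log r(x)\ge\int\log(x'/x)\,d\mu-\int|\log(x'/x)|\,d\mu=0 .
$$
The formula for $c_G$ is a log-normal mean, as in Engelke et al. (2019). Tilting by $G(W_\theta)/c_G(\theta)$ shifts $Z_\theta(s)$ by
$$
{\rm cov}\Big\{Z_\theta(s),\int Z_\theta\,d\mu\Big\}=\gamma_\theta(s)+\zeta_\theta(s)+\text{constant}.
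$$
Under the tilted law, $\log W_\theta$ is therefore distributed as $Z_\theta+\zeta_\theta$ plus a constant. $\square$

The functions $c_G$ and $1/c_G$ are smooth, with derivatives bounded uniformly in $\mu$.

*Proof of Theorem 1(ii).* Take $J=\infty$ and $\ell_j=2^{-j}$. The map $g\mapsto F_g$ is linear. By Lemma 3, $F_g$ meets the conditions of Lemma 4 when $\|g\|_{\alpha+\varepsilon}$ is small enough, and the error in (17) is zero. $\square$

*Proof of the Corollary.* The upper bound in (3) is Theorem 1(i). For the lower bound, let $\|g\|_{\alpha+\varepsilon}\le1$, and apply part (ii) to $cg/c_G$ with $c$ small. This gives $r$ with $c_r-c_G=cg$ on $\Theta$, whence $c\int g\,d(H-H')\le2D(H,H')$.

Smoothing a bounded 1-Lipschitz function at scale $w$ changes it by $O(w)$, and produces a function of norm $\|\cdot\|_{\alpha+\varepsilon}\lesssim w^{1-\alpha^*-\varepsilon}$. By (3), the Wasserstein distance is $O\{w+D(H,H')w^{1-\alpha^*-\varepsilon}\}$. Optimizing over $w$ gives the stated bound.

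For (4), let $\varphi\ge0$ be smooth and supported in the open unit ball, with $\varphi(0)=1$. Suppose that points $\theta_i$ are at least $3w$ apart and satisfy $\alpha(\theta_i)\le\bar\alpha$, where $\bar\alpha+\varepsilon<2$. Then, for any $x_i\in\{-1,0,1\}$,
$$
\Big\|w^{\bar\alpha+\varepsilon}\sum_ix_i\,\varphi\{(\cdot-\theta_i)/w\}\Big\|_{\alpha+\varepsilon}\lesssim1. \tag{18}
$$
Indeed, the Taylor remainder over a step $h$ from $\theta$ is $O\{w^{\bar\alpha+\varepsilon}\min(|h|^2/w^2,|h|/w)\}$, and it vanishes unless $\alpha(\theta)\le\bar\alpha+w+|h|$.

Now compare the point mass at $\theta$ with the equal mixture at $\theta\pm h$. A single bump at $\theta$, with $w=|h|$, shows through (3) that the left-hand side of (4) is at least $c|h|^{\alpha(\theta)+\varepsilon}$. By Theorem 1(i) it is at most $C|h|^{\alpha(\theta)-\varepsilon}$. $\square$

## Appendix D. The upper bound in Theorem 2

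It suffices to prove the bound with $N^{C_0\varepsilon}$ in place of $N^\varepsilon$, where $C_0$ does not depend on $\varepsilon$. Choose $\Theta'$ so close to $\Theta$ that $\alpha\ge\alpha_*-\varepsilon$ on it. If $J<j_1$, then $\psi(N,I)$ is bounded below and a constant estimator suffices. Otherwise $\sigma_J\asymp\min(I,N)^{-1/2}$.

*Bias.* By Theorem 1(i), $\|c_r/c_G\|_{\alpha-\varepsilon}\lesssim1$ uniformly in $r$. Write $F^r=F_{c_r/c_G}$. By Lemma 3, its Lipschitz constant is $O(N^\varepsilon)$, so Lemma 4 shows that $r^\sharp\in\mathcal R$. Together with (17), that lemma gives
$$
\big|\delta^{-1}\{\Lambda_H(r^\sharp)-\Lambda_H(G)\}-\Lambda_H(r)\big|\lesssim\sigma_J^{\alpha_*-2\varepsilon}\lesssim N^\varepsilon(I^{-\alpha_*/2}+N^{-1/2}).
$$
For any $r'\in\mathcal R$, condition (5) yields
$$
u\,\mathbb E\log_+\frac{r'(X)}u=u\int_u^\infty\mathbb P\{r'(X)>x\}\frac{dx}x=\Lambda_H(r')+O(u^{-\rho}).
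$$
Since $u^{-\rho}\asymp N^{-b\rho/(b+\rho)}\ge N^{-1/2}$, the bias of (9) is $O\{N^\varepsilon\psi(N,I)\}$, uniformly in $r$.

*Fluctuations.* Let $\mathcal N=\{n:G(X^n)>u/2\}$. By (5), $\mathbb E|\mathcal N|\lesssim N/u$. The $n$th summand of (9), divided by $\delta$, vanishes unless $n\in\mathcal N$. It is a 2-Lipschitz function of $F^r(\log X^n)$ that vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\mathbb E\sup_r|\widehat\Lambda(r)-\mathbb E\widehat\Lambda(r)|\lesssim\frac uN\,\mathbb E\sup_r\Big|\sum_{n\in\mathcal N}\epsilon_nF^r(\log X^n)\Big|, \tag{19}
$$
where the $\epsilon_n$ are independent random signs.

Each $F^r$ is a sum of $O(\log N)$ terms $F_j[f]$, with $\|f\|_{\alpha-\varepsilon}\lesssim N^\varepsilon$. Given the data, $F_j[f](\log X^n)$ is the value of $f$ at a point, multiplied by a weight in $[0,1]$. Neither the point nor the weight depends on $f$.

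The unit ball of $\|\cdot\|_{\alpha-\varepsilon}$ is bounded in the ordinary Hölder space of order $\alpha'=\alpha_*-2\varepsilon$ on $\Theta'$. Its metric entropy at radius $x$ in the supremum norm is therefore $O(x^{-q/\alpha'})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By chaining, the expected supremum over this ball of a signed sum of $k\ge1$ terms is at most a constant times
$$
\inf_{0<x<1}\Big(kx+k^{1/2}\int_x^1z^{-q/(2\alpha')}dz\Big)\lesssim k^{1-b'}\log(2+k),\qquad b'=\min(1/2,\alpha'/q).
$$

Now $b'\ge b-2\varepsilon$. By Jensen's inequality, (19) is $O\{N^{4\varepsilon}(N/u)^{-b}\}$. As $(N/u)^{-b}\asymp N^{-b\rho/(b+\rho)}$, the proof is complete. $\square$

## Appendix E. Lower bounds

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let models be indexed by $\omega\in\{0,1\}^M$, and suppose that their targets are separated by at least $x\|\omega-\omega'\|_1/M$. If the laws of the sample are within total variation distance $1/2$ whenever $\|\omega-\omega'\|_1=1$, then the minimax expected error is at least $x/8$.

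As before, losses of the form $N^{-C_0\varepsilon}$ are harmless.

### E.1 Splicing two mixtures

Put $u_1=4\max_\Theta\mathbb E\sup W_\theta$. Suppose that $D(H,H_0)\le u_0^{-\rho}$ for some $u_0\ge u_1$. Let $Q_H$ agree with $\nu_{H_0}$ on $\{u_1<\sup x\le u_0\}$ and with $\nu_H$ on $\{\sup x>u_0\}$. Place its remaining mass, which is at least $1/2$, at the constant function 1.

We claim that $Q_H\in\mathcal D(H)$. For $u\ge u_0$, the left-hand side of (5) vanishes, because $r\le\sup$. For $u_1\le u<u_0$,
$$
Q_H\{r>u\}=\nu_{H_0}\{r>u\}+(\nu_H-\nu_{H_0})\{r'>u_0\},\qquad r'=\min(u_0r/u,\ \sup)\in\mathcal R .
$$
The left-hand side of (5) is then at most $2D(H,H_0)\le2u^{-\rho}$. For $u<u_1$ it is at most $u_1$. The claim follows when $K\ge u_1^{1+\rho}$.

### E.2 The term depending on the sample size

Fix two distinct types, and let $H_0$ give each weight $1/2$. Let $H_\pm$ give them weights $1/2\pm x$ and $1/2\mp x$. By (3), $D(H_+,H_-)=2D(H_\pm,H_0)\asymp x$, so we may splice with $u_0\asymp x^{-1/\rho}$.

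On $\{\sup>u_0\}$, the densities of $Q_{H_\pm}$ with respect to $\nu_{H_0}$ lie in $[1-2x,1+2x]$. The two atoms differ by $O(x/u_0)$, and the laws agree elsewhere. Their squared Hellinger distance is thus $O(x^2/u_0)=O(x^{2+1/\rho})$. Taking $x$ to be a small multiple of $N^{-\rho/(2\rho+1)}$ gives
$$
\mathcal E(N,I)\gtrsim N^{-\rho/(2\rho+1)}. \tag{20}
$$

Next, choose $M\asymp w^{-q}$ points $\theta_i\in\Theta$ with $\alpha(\theta_i)\le\alpha_*+\varepsilon$, at distance at least $3w$ from each other and from the boundary. With $e$ a unit vector and $\delta_\theta$ the point mass at $\theta$, put
$$
H_\omega=\frac1M\sum_{i=1}^M\Big\{(1-\omega_i)\delta_{\theta_i}+\frac{\omega_i}2(\delta_{\theta_i+we}+\delta_{\theta_i-we})\Big\},\qquad\omega\in\{0,1\}^M .
$$
Theorem 1(i) gives $D(H_\omega,H_0)\lesssim w^{\alpha_*-\varepsilon}$. We may therefore splice every $H_\omega$ onto $H_0$ at a common level $u_0\asymp w^{-(\alpha_*-\varepsilon)/\rho}$.

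By (3) and (18), with $x_i=\omega_i'-\omega_i$,
$$
D(H_\omega,H_{\omega'})\gtrsim w^{\alpha_*+2\varepsilon}\|\omega-\omega'\|_1/M .
$$
For neighbouring $\omega$ and $\omega'$, the spliced laws are within total variation distance $O\{1/(Mu_0)\}$. Assouad's lemma thus applies when $w$ is a small multiple of $N^{-\rho/(q\rho+\alpha_*-\varepsilon)}$. It yields
$$
\mathcal E(N,I)\gtrsim N^{-\alpha_*\rho/(q\rho+\alpha_*)-C_0\varepsilon}. \tag{21}
$$

The exponents in (20) and (21) are the values of $b\rho/(b+\rho)$ at $b=1/2$ and $b=\alpha_*/q$. Together they give the first term of $\psi$.

### E.3 The term depending on the number of sites

If $I>N$, the first term of $\psi$ dominates, so assume that $I\le N$. Choose $\theta\in\Theta$ with $\alpha(\theta)=\alpha_*$, a coordinate direction $e$ pointing into $\Theta$, and an integer $n>1/\varepsilon$. Let $w=cI^{-1/2}N^{-\varepsilon}$, with $c$ small, and define
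$$
H_0=2^{1-n}\sum_{i\ {\rm even}}\binom ni\delta_{\theta+iwe},\qquad H_1=2^{1-n}\sum_{i\ {\rm odd}}\binom ni\delta_{\theta+iwe}.
$$
A single bump at $\theta$ in (18) gives $D(H_0,H_1)\gtrsim w^{\alpha_*+\varepsilon}$.

Take $X=UW_\vartheta$, with $\vartheta\sim H_0$ or $\vartheta\sim H_1$. These laws satisfy (5), as noted in Section 3.1. The densities of $\log W_\vartheta$ on the grid differ by $2^{1-n}$ times an $n$th finite difference of $\pi_\vartheta$ with step $w$. By Lemma 1, the total variation distance for one observation is at most a constant times
$$
(wI^{1/2}\log I)^n\le(cN^{-\varepsilon}\log N)^n .
$$
This is below $1/(2N)$ for all $N$ when $c$ is small enough. Hence
$$
\mathcal E(N,I)\gtrsim w^{\alpha_*+\varepsilon}\gtrsim N^{-3\varepsilon}I^{-\alpha_*/2},
$$
which completes the proof of Theorem 2. $\square$

### E.4 Proof of the Proposition

Take $n>1/\varepsilon$ distinct non-zero sites $s_1,\dots,s_n$, and let $\mu$ be uniform on these sites and the origin. The vector $y=[\log\{W_\theta(s_i)/W_\theta(0)\}]_{i\le n}$ has a density bounded below on $[1,2]^n$. In this cube choose $M\asymp w^{-n}$ pairs of balls of radius $w$, all disjoint.

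For each $i$ with $\omega_i=1$, move mass $cw^n$ uniformly from the first ball of pair $i$ to the second. Keep the conditional law of the field given $y$ unchanged. For small $c$, the resulting laws have densities at most 2 with respect to the original one. Neighbouring laws are within total variation distance $cw^n$.

Let $F$ be a small multiple of $w$ times a signed sum of bumps $\varphi$, rescaled to the second balls and evaluated at $y$. By Lemma 4, $G(1+F)\in\mathcal R$. Also $G(W)\ge1$ when $y\in[1,2]^n$.

Choose the signs to be $\omega_i-\omega'_i$, and compare the risks $G(1+F)$ and $G$. This shows that the targets are separated by at least a constant times $w\|\omega-\omega'\|_1/M$. Assouad's lemma, with $w$ a small multiple of $N^{-1/n}$, gives the result. $\square$

## Appendix F. Max-stable data

Let $c=\Lambda_H(\sup)$. The max-stable process with exponent measure $\nu_H$ can be written as $X=c\max_iV_i/\Gamma_i$. Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. The $V_i$ are independent, with the law of $x/\sup x$ under $\nu_H$ conditioned on $\{\sup x>1\}$. Thus $c\,\mathbb E\,r(V_1)=\Lambda_H(r)$, and $\mathbb E(1/\inf V_1)\lesssim1$ by the moment bounds of Section 2.2.

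Each of the events $\{r(X)>u\}$ and $\{c\,r(V_1)/\Gamma_1>u\}$ implies $\Gamma_1<c/u$. Moreover, $X=cV_1/\Gamma_1$ unless $\Gamma_2<\Gamma_1/\inf V_1$. The probabilities of the two events therefore differ by at most
$$
\mathbb P(\Gamma_1<c/u,\ \Gamma_2<\Gamma_1/\inf V_1)\le(c/u)^2\,\mathbb E(1/\inf V_1).
$$
The second event has probability $\mathbb E[1-\exp\{-c\,r(V_1)/u\}]=\Lambda_H(r)/u+O(u^{-2})$. Both error terms are uniform in $r$ and $H$, so (5) holds with $\rho=1$ for $K$ large enough. $\square$
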